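# The Method of Gaps by Symmetrization: A Short Proof of the Exact Expressions for the Generalization Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a short proof is given of the main result of Perlaza and Zou's method of gaps. That result consists of four exact expressions for the generalization error of an arbitrary supervised learning algorithm, each with an algorithm-driven and a data-driven version. Two facts suffice: $(i)$ before any expectation is taken, a difference of two losses is proportional to a difference of two Gibbs log-densities; and $(ii)$ a term that changes sign when two independent runs of the algorithm are exchanged does not alter an expectation. The formula for the gap to a Gibbs measure, on which the earlier proofs rest, is not needed. All eight expressions follow from one theorem, under hypotheses no stronger than the original ones. The data-driven versions are obtained in their recently corrected form, which allows dependent data.

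## I. Introduction

The *generalization error* measures how much worse, on average, a learned model performs on fresh data than on its training data. Information theory has contributed to its study in two ways. The first consists of bounds, such as the mutual information bound in [4]. The second consists of identities. For the Gibbs algorithm, the generalization error is proportional to the sum of a mutual information and a lautum information [5], also when the reference measure is only $\sigma$-finite [6]. An identity for arbitrary algorithms, based on the worst-case data-generating (WCDG) probability measure, appeared in [7].

Perlaza and Zou [1] unified and extended these identities through the *method of gaps*. Their main result is a family of four expressions, each in two versions. The algorithm-driven version compares the algorithm with a Gibbs algorithm, and the data-driven version compares the law of the data given the model with a WCDG measure. The data-driven versions relied on [1, Lemma 5], which does not hold in general, and were corrected and generalized in [2]. The present work proves all eight expressions at once. The identities are those of [1] and [2]; the contribution is the proof.

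### A. Gaps and Symmetrization

A *gap* is the change in an expected loss caused by a change of measure. The proofs in [1] start from two formulas for the gap between an arbitrary measure and a Gibbs measure, imported from [8] and [7]. Instances of these formulas are subtracted, integrated, and rearranged, separately for the two versions.

The shortest earlier derivation appears to be that of Perlaza and Bisson [3], which treats two of the four expressions for a general function and a temperature of either sign. It follows the same route. The expression involving mutual and lautum information is reached through a formula for the log-partition function, the gap to the Gibbs measure, the gap between arbitrary measures, its integral, and two decompositions of relative entropy [3, Lemmas 2 and 3, Theorems 4 and 6, Equations 36 and 37].

Here, that chain is replaced by cancellations between random variables. The integrals on the right-hand side of each identity are merged into one expectation, and the chain rule reduces the integrand to a difference of losses. In two of the four cases nothing else remains. In the other two, the remainder changes sign when two independent runs are exchanged, and a one-line lemma removes it.

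The ingredients have precedents. Integrating the logarithm of a Gibbs density is a classical step [9]. The closest argument is that of Aminian *et al.* [5] for the Gibbs algorithm, in which functions of one variable drop out because a joint measure and the product of its marginals have the same marginals; see also [10, Theorem 13]. Exchanging a sample with an independent copy is the symmetrization of [11]. Lemma 1 below is a relative of Simons' theorem that the expectation of a sum of two random variables depends only on their marginals [12]. The use of a signed temperature is taken from [3], and the averaging over data points from [13, Proposition 1] and [2]. None of these results is invoked in the proofs.

### B. Notation

Given a probability measure $P$ and a $\sigma$-finite measure $Q$ with $P\ll Q$, the relative entropy is $D(P\|Q)=\int\log\frac{\mathrm dP}{\mathrm dQ}\,\mathrm dP$. For a random pair $(A,B)$, the mutual information and the lautum information [14] are

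$$
\begin{aligned}
I(A;B)&=\int D(P_{B|A=a}\|P_B)\,\mathrm dP_A(a),\\
L(A;B)&=\int D(P_B\|P_{B|A=a})\,\mathrm dP_A(a).
\end{aligned}\tag{1}
$$

Double integrals are integrals with respect to the joint measure, and Radon-Nikodym derivatives of conditional measures are taken jointly measurable. An integral is *defined* if the positive or the negative part of its integrand is integrable. An expression is defined if its integrals are defined and $\infty-\infty$ does not occur, except on a null set inside an integrand. Infinite values are allowed.

Besides the chain rule for Radon-Nikodym derivatives, only two textbook facts are used [15]:

- *Additivity:* if $\mathbb E[X]+\mathbb E[Y]$ is defined, then $\mathbb E[X+Y]$ is defined and equal to it.
- *Fubini's theorem:* a defined expectation can be computed by iterated integration.

The lemmas, theorems, and corollaries of [1] are numbered in a single sequence, as in [2].

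## II. Supervised Learning and Generalization Error

Let $\mathcal M$ be the set of models, let $\mathcal Z$ be the set of labeled patterns, and let $\ell:\mathcal Z\times\mathcal M\to[0,+\infty]$ be a measurable loss. The empirical risk of a model $\boldsymbol\theta$ on a dataset $\boldsymbol z=(z_1,\dots,z_n)$ is

$$
\mathsf L(\boldsymbol z,\boldsymbol\theta)=\frac1n\sum_{t=1}^n\ell(z_t,\boldsymbol\theta).\tag{2}
$$

An *algorithm* is a conditional probability measure $P_{\boldsymbol\Theta|\boldsymbol Z}$. A *run* of the algorithm is a pair $(\boldsymbol Z,\boldsymbol\Theta)$ with law $P_{\boldsymbol\Theta|\boldsymbol Z}P_{\boldsymbol Z}$, where $P_{\boldsymbol Z}$ is an arbitrary probability measure on $\mathcal Z^n$.

**Definition 1 (Generalization Error).** Let $(\boldsymbol Z,\boldsymbol\Theta)$ and $(\boldsymbol Z',\boldsymbol\Theta')$ be independent runs. The generalization error is

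$$
\overline{\overline{\mathsf G}}=\mathbb E[\mathsf L(\boldsymbol Z',\boldsymbol\Theta)]-\mathbb E[\mathsf L(\boldsymbol Z,\boldsymbol\Theta)].\tag{3}
$$

The difference in (3) is assumed to be defined, that is, its terms are not both infinite. This assumption is implicit in [1], as explained in the Appendix.

## III. The Symmetrization Method

Let $(A,B)$ be a random pair with marginals $P_A$ and $P_B$ and conditional measures $P_a\triangleq P_{B|A=a}$. Let $(A',B')$ be an independent copy of $(A,B)$. Given $A=a$, the variables $B$ and $B'$ have laws $P_a$ and $P_B$, respectively. Both $(A,B')$ and $(A',B)$ have law $P_AP_B$.

Given a measurable function $h\geqslant0$, the quantity of interest is

$$
\delta\triangleq\mathbb E[h(A,B')]-\mathbb E[h(A,B)].\tag{4}
$$

Section IV writes the generalization error in this form in two ways.

### A. Odd Terms

For a function $X$ of the two pairs, let $X^*$ denote the same function evaluated with $(A,B)$ and $(A',B')$ exchanged. Note that $X^*$ and $X$ have the same law. A real-valued $V$ is said to be *odd* if $V^*=-V$. It need not be integrable.

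**Lemma 1.** *If $Y=X+V$ almost surely, with $V$ odd, then $\mathbb E[Y]=\mathbb E[X]$ whenever both expectations are defined.*

*Proof:* By additivity, $2\,\mathbb E[Y]=\mathbb E[Y+Y^*]=\mathbb E[X+X^*]=2\,\mathbb E[X]$. ∎

### B. Main Result

**Definition 2 (Gibbs Measure).** Let $Q$ be a $\sigma$-finite measure on the space of $B$, and let $\tau\neq0$ be a real. Assume that for all $a$, the function $h(a,\cdot)$ is finite $Q$-almost everywhere and $k(a)\triangleq\log\int\exp(-h(a,b)/\tau)\,\mathrm dQ(b)$ is finite. The Gibbs probability measure $\Gamma_a$ is given by

$$
\frac{\mathrm d\Gamma_a}{\mathrm dQ}(b)=g(a,b)\triangleq\exp\Big(-\frac1\tau h(a,b)-k(a)\Big).\tag{5}
$$

In particular, $\Gamma_a$ and $Q$ are mutually absolutely continuous.

**Theorem 2.** *Consider the measures $\Gamma_a$ in (5). Assume that $\delta$ in (4) is defined and that $P_a\ll Q$ for all $a$. For (8), assume also that $Q\ll P_a$ for all $a$. Then, each of the following equalities holds whenever its right-hand side is defined:*

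$$
\delta=\tau\int\Big(D(P_B\|\Gamma_a)-D(P_a\|\Gamma_a)+D(P_a\|Q)-D(P_B\|Q)\Big)\mathrm dP_A(a),\tag{6}
$$

$$
\delta=\tau\iint\log\frac{\mathrm d\Gamma_a}{\mathrm dQ}\,\mathrm dP_a\,\mathrm dP_A(a)-\tau\iint\log\frac{\mathrm d\Gamma_a}{\mathrm dQ}\,\mathrm dP_B\,\mathrm dP_A(a),\tag{7}
$$

$$
\begin{aligned}
\delta={}&\tau\big(I(A;B)+L(A;B)\big)\\
&+\tau\iint\log\frac{\mathrm d\Gamma_a}{\mathrm dP_a}\,\mathrm dP_a\,\mathrm dP_A(a)-\tau\iint\log\frac{\mathrm d\Gamma_a}{\mathrm dP_a}\,\mathrm dP_B\,\mathrm dP_A(a),
\end{aligned}\tag{8}
$$

$$
\delta=\tau\iint\Big(D(P_a\|\Gamma_{a'})-D(P_a\|\Gamma_a)\Big)\mathrm dP_A(a')\,\mathrm dP_A(a).\tag{9}
$$

*Proof:* Since $P_a\ll Q$ for all $a$, also $P_B\ll Q$. Thus, a property that holds $Q$-almost everywhere for each $a$, such as the finiteness of $h$, holds almost surely at $(A,B)$, $(A,B')$, and $(A',B)$.

*Step One: Equalities (6) and (7).* From (5),

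$$
X\triangleq h(A,B')-h(A,B)=\tau\log g(A,B)-\tau\log g(A,B'),\tag{10}
$$

and $\mathbb E[X]=\delta$. Taking expectations in (10) yields (7).

For $P\in\{P_a,P_B\}$, the chain rule and additivity give $D(P\|Q)-D(P\|\Gamma_a)=\int\log g(a,\cdot)\,\mathrm dP$. Hence, by (10), $\tau$ times the integrand in (6) is $\mathbb E[X\mid A=a]$, which yields (6).

*Step Two: Equalities (8) and (9).* Under the assumption for (8), the measures $P_a$, $P_B$, $\Gamma_a$, and $Q$ are mutually absolutely continuous. Let $c$ be a real-valued version of $\log\frac{\mathrm dP_B}{\mathrm dQ}$. By the chain rule,

$$
\log\frac{\mathrm dP_a}{\mathrm dP_B}(b)+\log\frac{\mathrm d\Gamma_a}{\mathrm dP_a}(b)=\log g(a,b)-c(b).\tag{11}
$$

By (1), the first term in (11) has expectation $I(A;B)$ at $(A,B)$ and $-L(A;B)$ at $(A,B')$; both expectations are defined because $x\log x\geqslant-1/e$. Therefore, by additivity, (11), and (10), the right-hand side of (8) equals

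$$
\mathbb E\big[X+\tau\big(c(B')-c(B)\big)\big].\tag{12}
$$

The term added to $X$ is odd, and (8) follows from Lemma 1.

Finally, the chain rule gives $\log\frac{\mathrm dP_a}{\mathrm d\Gamma_{a'}}-\log\frac{\mathrm dP_a}{\mathrm d\Gamma_a}=\log\frac{g(a,\cdot)}{g(a',\cdot)}$, $P_a$-almost surely. Integrating with respect to $P_a$ and using (5) yields

$$
\begin{aligned}
&\tau\big(D(P_a\|\Gamma_{a'})-D(P_a\|\Gamma_a)\big)\\
&\qquad=\int\big(h(a',b)-h(a,b)\big)\,\mathrm dP_a(b)+\tau\big(k(a')-k(a)\big).
\end{aligned}\tag{13}
$$

At $(a,a')=(A,A')$, the integral in (13) has expectation $\mathbb E[h(A',B)-h(A,B)]=\delta$, and the last term is odd. Hence, (9) follows from Lemma 1. ∎

## IV. Explicit Expressions Obtained Via Symmetrization

The expressions in [1] and [2] are obtained from Theorem 2 by two choices of the pair $(A,B)$. The correspondence is as follows.

| Equality | Algorithm-driven version | Data-driven version |
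|---|---|---|
| (6) | [1, Lemma 4, Sec. IV-B] | [1, Lemma 7, Sec. IV-C]; [2, Lemma 2] |
| (7) | [1, Theorem 8, Sec. V-A] | [1, Theorem 16, Sec. VI-A]; [2, Theorem 3] |
| (8) | [1, Theorem 10, Sec. V-B] | [1, Theorem 18, Sec. VI-B]; [2, Theorem 5] |
| (9) | [1, Theorem 12, Sec. V-C] | [1, Theorem 20, Sec. VI-C]; [2, Theorem 6] |

The hypotheses of each statement in the table imply the absolute continuity required by Theorem 2. The conditions in Definition 2 are those of [1, Definitions 5 and 6], which ask for a finite log-partition function and a density with values in $(0,+\infty)$.

### A. Algorithm-Driven Expressions

Given a $\sigma$-finite measure $Q$ on $\mathcal M$ and a real $\lambda>0$, the *Gibbs algorithm* $P^{(Q,\lambda)}_{\boldsymbol\Theta|\boldsymbol Z=\boldsymbol z}$ is the measure $\Gamma_{\boldsymbol z}$ of Definition 2 with $h=\mathsf L$ and $\tau=\lambda$.

**Corollary 3.** *Assume that $P_{\boldsymbol\Theta|\boldsymbol Z=\boldsymbol z}\ll Q$ for all $\boldsymbol z$ and, for (8), that these measures are mutually absolutely continuous. Then, $\overline{\overline{\mathsf G}}$ equals each defined right-hand side of (6)–(9), with*

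$$
(A,B)=(\boldsymbol Z,\boldsymbol\Theta),\qquad \tau=\lambda,\qquad P_{\boldsymbol z}=P_{\boldsymbol\Theta|\boldsymbol Z=\boldsymbol z},\qquad\Gamma_{\boldsymbol z}=P^{(Q,\lambda)}_{\boldsymbol\Theta|\boldsymbol Z=\boldsymbol z}.
$$

*Proof:* The pairs $(\boldsymbol Z,\boldsymbol\Theta')$ and $(\boldsymbol Z',\boldsymbol\Theta)$ have the same law. Thus, (4) with $h=\mathsf L$ coincides with (3), and Theorem 2 applies. ∎

### B. Data-Driven Expressions

Given a probability measure $P_S$ on $\mathcal Z$ and a real $\beta>0$, the *WCDG measure* $P^{(P_S,\beta)}_{\hat Z|\boldsymbol\Theta=\boldsymbol\theta}$ is the measure $\Gamma_{\boldsymbol\theta}$ of Definition 2 with $h(\boldsymbol\theta,z)=\ell(z,\boldsymbol\theta)$, $Q=P_S$, and $\tau=-\beta$. As in [2], given the conditional measure $P_{\boldsymbol Z|\boldsymbol\Theta}$, let

$$
\bar P_Z=\frac1n\sum_{t=1}^nP_{Z_t},\qquad\bar P_{Z|\boldsymbol\Theta=\boldsymbol\theta}=\frac1n\sum_{t=1}^nP_{Z_t|\boldsymbol\Theta=\boldsymbol\theta}.\tag{14}
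$$

When the terms of each sum coincide, as supposed in [1], these are the measures $P_Z$ and $P_{Z|\boldsymbol\Theta=\boldsymbol\theta}$ used there.

**Corollary 4.** *Assume that $\bar P_{Z|\boldsymbol\Theta=\boldsymbol\theta}\ll P_S$ for all $\boldsymbol\theta$ and, for (8), that these measures are mutually absolutely continuous. Then, $\overline{\overline{\mathsf G}}$ equals each defined right-hand side of (6)–(9), with $Q=P_S$, $\tau=-\beta$, and*

$$
P_A=P_{\boldsymbol\Theta},\qquad P_B=\bar P_Z,\qquad P_{\boldsymbol\theta}=\bar P_{Z|\boldsymbol\Theta=\boldsymbol\theta},\qquad\Gamma_{\boldsymbol\theta}=P^{(P_S,\beta)}_{\hat Z|\boldsymbol\Theta=\boldsymbol\theta}.
$$

*Proof:* Let $T$ be uniform on $\{1,\dots,n\}$ and independent of the run, and choose $(A,B)=(\boldsymbol\Theta,Z_T)$. The law of $B$ and its conditional law given $A$ are the measures in (14). Averaging over the index gives $\mathbb E[h(A,B)]=\mathbb E[\mathsf L(\boldsymbol Z,\boldsymbol\Theta)]$ and $\mathbb E[h(A,B')]=\mathbb E[\mathsf L(\boldsymbol Z',\boldsymbol\Theta)]$. Thus, $\delta=\overline{\overline{\mathsf G}}$, and Theorem 2 applies. ∎

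Unlike the statements in [1] and [2], Corollary 4 requires no absolute continuity between $P_{\boldsymbol\Theta|\boldsymbol Z=\boldsymbol z}$ and $P_{\boldsymbol\Theta}$, or between $P_{\boldsymbol Z|\boldsymbol\Theta=\boldsymbol\theta}$ and $P_{\boldsymbol Z}$. In particular, deterministic algorithms are not excluded.

In [1, Theorem 16] and [2, Theorem 3], the two integrals corresponding to (7) are printed with the same sign. This is a misprint: the computations in the proofs given there lead to opposite signs, as in (7).

### C. Generalization Error of the Gibbs Algorithm

If the algorithm is itself the Gibbs algorithm, then $P_{\boldsymbol z}=\Gamma_{\boldsymbol z}$. The last two integrals in (8) and the second relative entropy in (9) vanish. The remaining terms are nonnegative, and hence defined. Corollary 3 therefore gives

$$
\overline{\overline{\mathsf G}}=\lambda\big(I(\boldsymbol Z;\boldsymbol\Theta)+L(\boldsymbol Z;\boldsymbol\Theta)\big)=\lambda\iint D(\Gamma_{\boldsymbol z}\|\Gamma_{\boldsymbol u})\,\mathrm dP_{\boldsymbol Z}(\boldsymbol u)\,\mathrm dP_{\boldsymbol Z}(\boldsymbol z),\tag{15}
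$$

which recovers the identity of [5] and [6], together with [1, Corollary 15].

## V. Conclusions and Final Remarks

The eight expressions of the method of gaps have been obtained from the definition of a Gibbs density, the chain rule, and the exchange of two independent runs. The two versions of the method differ only in the pair to which Theorem 2 is applied and in the sign of $\tau$.

The earlier proofs add and subtract quantities that are absent from the final identities, such as the expected loss under $\Gamma_a$ or under $Q$, and the relative entropies between these two measures. No such quantity appears here, so its finiteness never has to be checked.

This matters even in elementary cases. Let $\mathcal M=\mathbb R$, let $Q$ be the Lebesgue measure, and consider the squared loss $(y-\theta)^2$ with independent and identically distributed labels of variance $\sigma^2$. The proof of (9) in [1] passes through the integral of the empirical risk with respect to $Q$, which is infinite for every dataset. Theorem 2 applies directly. The Gibbs algorithm is the Gaussian measure $\mathcal N(\bar y,\lambda/2)$, with $\bar y$ the sample mean. For the algorithm $\mathcal N(\bar y,1)$, the equality in (9) gives the familiar value $\overline{\overline{\mathsf G}}=\mathbb E[(\bar Y-\bar Y')^2]=2\sigma^2/n$.

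## Appendix: On the Existence of the Generalization Error

This appendix compares Definition 1 with the definition in [1] and is not used in the proofs above. Write $P_{\boldsymbol z}=P_{\boldsymbol\Theta|\boldsymbol Z=\boldsymbol z}$ and $\mathsf R_{\boldsymbol u}(P)=\int\mathsf L(\boldsymbol u,\boldsymbol\theta)\,\mathrm dP(\boldsymbol\theta)$. In [1], the functionals $\mathsf R_{\boldsymbol u}$ are taken to be real-valued, and the generalization error is

$$
\iint\big(\mathsf R_{\boldsymbol u}(P_{\boldsymbol z})-\mathsf R_{\boldsymbol z}(P_{\boldsymbol z})\big)\,\mathrm dP_{\boldsymbol Z}(\boldsymbol u)\,\mathrm dP_{\boldsymbol Z}(\boldsymbol z).\tag{16}
$$

If (3) is defined, it equals (16) by additivity and Fubini's theorem. The proofs in [1, Appendices B and C] split (16) into the two terms of (3), and thus presuppose that (3) is defined.

This is in fact automatic whenever (16) is defined and different from $-\infty$. In that case, by Fubini's theorem, there is a dataset $\boldsymbol u$ for which $\boldsymbol z\mapsto(\mathsf R_{\boldsymbol z}(P_{\boldsymbol z})-\mathsf R_{\boldsymbol u}(P_{\boldsymbol z}))^+$ is integrable. Since $\int\mathsf R_{\boldsymbol u}(P_{\boldsymbol z})\,\mathrm dP_{\boldsymbol Z}(\boldsymbol z)=\mathsf R_{\boldsymbol u}(P_{\boldsymbol\Theta})$ is finite, so is $\mathbb E[\mathsf L(\boldsymbol Z,\boldsymbol\Theta)]$.

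Some assumption of this kind is necessary. Let $n=1$, $\mathcal Z=\mathcal M=\{1,2,\dots\}$, $P_{\boldsymbol Z}(\{m\})=Q(\{m\})=2^{-m}$, $\boldsymbol\Theta=\boldsymbol Z$, and $\ell(z,\theta)=2^\theta$. Both terms in (3) are infinite, the integral in (16) is zero, and the right-hand side of the algorithm-driven version of (6) is $+\infty$.
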